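\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\head}[1]{\medskip\textbf{#1}}
\newcommand{\see}[1]{\par Proof: See Appendix #1.\medskip}

\begin{document}

\title{Complexity of Exact MAP Decoding:\\ A Dichotomy for Binary Convolutional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we classify time-invariant binary convolutional codes, with any fixed number of symbols per trellis section, by the worst-case cost of exact maximum a posteriori probability (MAP) decoding. Each indecomposable code is assigned an efficiently computable graph. If it is a line graph, the code can be decoded in time polynomial in the memory. If it is not, and the effective memory is $n\ge4$, the code is universal: after a precomputation exponential in $n$, any exact decoder for it decodes, with polynomial overhead, any given binary linear code with a trellis of at most $2^{n-2}$ states. Under the Strong Exponential Time Hypothesis, the exponent $n$ of the Bahl-Cocke-Jelinek-Raviv (BCJR) algorithm is therefore optimal for every efficiently constructible family of universal codes whose memories grow by bounded ratios. Among indecomposable rate-1 codes of memory at least 3, decoded with a priori information, the first class consists exactly of the generators $(1+x^j)/(1+x^l)$. For indecomposable rate-1/2 codes whose two generators have equal degrees and nonzero constant terms, the lower bound extends to maximum-likelihood decoding and to approximate MAP decoding.
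\end{abstract}

\section{Introduction}

Convolutional codes go back to Elias \cite{elias}. Their encoders are cheap even when the memory $n$ is large, and what limits $n$ in practice is the decoder. The Viterbi algorithm \cite{viterbi} finds the maximum-likelihood (ML) codeword, and the BCJR algorithm \cite{bcjr} finds the a posteriori probability (APP) of every symbol. Both visit all $2^n$ trellis states at every time instant.

A convolutional code is described by only $O(n)$ bits, and one may hope that so much structure makes this cost avoidable. Li, You, Liew and Vucetic \cite{part1} represented the soft-input soft-output (SISO) MAP decoder of a rate-1 code $a(x)/q(x)$ by dual encoders, which are shift register circuits operating on soft symbol estimates. Their aim was to replace exponential by linear complexity, and they suggested that similar representations should exist for other trellis codes. Non-binary codes were treated in \cite{part2}. The construction of \cite{part1} assumes equiprobable information bits. In an iterative receiver the information bits also carry soft inputs, and the problem becomes that of decoding a rate-1/2 code. Dual encoders for this case were given in \cite{lmap}, but their operation count is again proportional to $2^n$. This leaves open the question behind these works: which convolutional codes can be decoded exactly at a cost polynomial in the memory, and for which is the cost of the trellis unavoidable?

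The known lower bounds do not answer it. Decoding general linear codes is NP-hard \cite{bmt}, exhaustive search over their codewords is essentially optimal \cite{sv} under the Strong Exponential Time Hypothesis (SETH) \cite{ip}, and the Viterbi algorithm is conditionally optimal for general hidden Markov models \cite{bt}. In these reductions the code or model is designed to fit the hard problem. In our question the code is given, and only the soft inputs may be chosen. The closest analogue is the Ising model, which is solvable by Pfaffians on planar graphs \cite{fisher} and is NP-hard on non-planar crystal lattices \cite{istrail}.

In this paper, we answer the question for binary codes of every rate $k/r$ with $r$ fixed. Every such code splits into indecomposable summands, which are of two kinds. The first kind, which we call fermionic, can be decoded in polynomial time (Theorem 1). A code of the second kind with effective memory $n\ge4$ can be programmed, through its soft inputs alone, to simulate every linear trellis with $2^{n-2}$ states (Theorem 2). Both statements are unconditional. They yield an efficiently computable exponent $\nu$ such that exact decoding costs $2^\nu$ times a polynomial. Under SETH this exponent cannot be lowered on any family of codes satisfying a mild density condition (Theorem 3). For the rate-1 codes of \cite{part1} we make the classification explicit (Theorem 4). When $a(x)$ and $q(x)$ have the same degree, we obtain the same lower bound for ML and approximate MAP decoding (Theorem 5).

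Several ingredients are borrowed. The Pfaffian evaluation of free-fermion circuits is classical \cite{fisher,valiant}, and their characterization by line graphs is due to Chapman and Flammia \cite{cf}. The alternative between free-fermion and exponentially large Lie algebras of Pauli operators is studied in \cite{aguilar,cuypers,ghz}. Complex couplings have been used as gates in spin models \cite{aael,vdb}. We rely on theorems of McLaughlin \cite{mcl} and Eberhard \cite{eberhard} on groups generated by transvections. These works allow generators to be reused freely or placed as desired. A convolutional code does not, because its register shifts at every step and may have an exponentially long period. Our main new step is to show that suitable soft inputs undo one shift within polynomially many trellis sections.

Section II represents MAP decoding by a transfer operator and defines the graph of a code. Sections III and IV treat the two kinds of codes. Section V deals with rate-1 codes, and Section VI concludes. The proofs are collected in the Appendix.

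\section{Operator Representation of MAP Decoding}

Throughout the paper, the number $r$ of symbols per section is fixed. Implied constants and the degrees of polynomial bounds may depend on $r$, but not otherwise on the code. Time is measured in bit operations.

\subsection{The decoding problem}

A convolutional code $\cC$ is given by the coefficients of a basic generator matrix $G(x)$, that is, a $k\times r$ matrix over $\F[x]$ whose $k\times k$ minors have no common factor. Its codewords are the sequences $m(x)G(x)$, where $m(x)$ is a vector of Laurent polynomials. A position is a pair $(e,t)$ of a coordinate and a time. The terminated code $\cC_K$ consists of the codewords supported on the times $0,\ldots,K-1$. A priori information is included by treating the information bits as further coordinates. Thus the SISO decoder of the rate-1 code $a(x)/q(x)$ is the decoder of $G=(q,a)$.

For a binary linear block code $\cB$ of length $M$, with weights $w_j(0),w_j(1)$ at position $j$, let
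\begin{equation}
\Phi_{\cB}(w)=\sum_{c\in\cB}\prod_{j=1}^{M}w_j(c_j).
\end{equation}
An \textit{exact MAP decoder} receives positive rational weights and returns, as rational numbers, the symbol marginals of the distribution proportional to the terms of this sum. An ML decoder returns a codeword with the largest term. A decoder for $\cC$ must handle all $\cC_K$.

\head{Lemma 1:} For any binary linear block code $\cB$, exact MAP decoding and the evaluation of $\Phi_{\cB}$ at arbitrary weights from a fixed number field reduce to each other in polynomial time. The decoder needs to be called only with log-likelihood ratios in $[-1,1]$.
\see{A}

The weights $(1,0)$ shorten a position, and the weights $(1,1)$ puncture it, up to a known factor. A code obtained by shortening and puncturing is called a \textit{minor}. By Lemma 1, an exact decoder for a code gives one for each of its minors. In particular, delaying the coordinates of $\cC$ does not change the decoding problem, apart from a change in $K$.

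\subsection{Normal form of a code}

The span of a nonzero polynomial is the difference between its highest and lowest exponents. The \textit{effective memory} $n$ of $\cC$ is the largest span of a $k\times k$ minor of $G$. It is unaffected by delays. We say that $\cC$ is in \textit{normal form} if its coordinates are divided into inputs $u$ and outputs $y$ so that its codewords are the trajectories, from the zero state to the zero state, of a controllable and observable system
\begin{equation}\label{sys}
s_{t+1}=A(s_t+Bu_t),\qquad y_t=Cs_t+Du_t,\qquad s_t\in V=\F^n,
\end{equation}
with $A$ invertible. The impulse response is $H_0=D$ and $H_h=CA^hB$ for $h\ge1$. The \textit{response graph} joins the input position $(i,t)$ to the output position $(j,t+h)$ whenever the $(j,i)$ entry of $H_h$ is 1.

We call $\cC$ \textit{indecomposable} if it is not a direct sum along any nontrivial partition of its positions. For example, a code whose generators are polynomials in $x^2$ decomposes into its even and odd times.

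\head{Lemma 2:} (a) Every code can be brought to normal form by delaying its coordinates.

(b) A code in normal form is a direct sum along a partition if and only if no edge of the response graph crosses the partition. It is therefore a direct sum of time shifts of at most $r$ summands. Each summand is a block code of length at most $r$ or an indecomposable convolutional code with at most $r$ coordinates.

The delays and the summands can be found in polynomial time.
\see{B}

From now on, we fix a normal form for each code considered. An indecomposable convolutional code has $n\ge1$.

\subsection{The transfer operator and the commutation graph}

We regard the forward metrics of the BCJR algorithm as a vector in the complex space with basis $\ket{s}$, $s\in V$. For $v\in V$ and a linear functional $f\in V^*$, define
\[
X_v\ket{s}=\ket{s+v},\qquad Z_f\ket{s}=(-1)^{f(s)}\ket{s},\qquad \hat A\ket{s}=\ket{As}.
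\]
The Pauli operators $P_p=X_vZ_f$, with \textit{labels} $p=(v,f)\in W=V\oplus V^*$, form a basis of all operators. Two of them commute or anticommute according as
\[
\ip{(v,f)}{(v',f')}=f(v')+f'(v)
\]
is 0 or 1. Let $\tilde P_p$ be whichever of $P_p$ and $\ii P_p$ has square 1. We have $\hat AP_p\hat A^{-1}=P_{\bar Ap}$, where $\bar A(v,f)=(Av,fA^{-1})$. Each coordinate $e$ has a label $p_e$. For an input it is $(v,0)$, with $v$ the corresponding column of $B$. For an output it is $(0,f)$, with $f$ the corresponding row of $C$. By controllability and observability, the shifts $\bar A^tp_e$ span $W$.

We give an input coordinate the weights $(1,\theta_e)$ and an output coordinate the weights $(1+\theta_e,1-\theta_e)$. For an output, $\theta_e$ is the soft symbol estimate used in \cite{part1}. By (\ref{sys}), one step of the forward recursion is the operator $\hat AT(\theta)$, where
\begin{equation}\label{T}
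T(\theta)=\sum_{u\in\F^k}\ \sum_{z\in\F^{r-k}}\ \prod_i\theta_i^{u_i}\prod_j\theta_j^{z_j}\,(-1)^{z^{\mathsf T}Du}\,X_{Bu}Z_{z^{\mathsf T}C}.
\end{equation}
Here $i$ runs over the inputs and $j$ over the outputs. If $\theta^{(t)}$ denotes the parameters at time $t$, then
\begin{equation}\label{Phi}
\Phi_{\cC_K}=\bra{0}\hat AT(\theta^{(K-1)})\cdots\hat AT(\theta^{(0)})\ket{0}.
\end{equation}
When only $\theta_e$ is nonzero, $T=1+\theta_eP_{p_e}$.

Let $S_0$ be the smallest set of nonzero labels with the following two properties. It contains every nonzero $p$ such that $P_p$ occurs in one of the rational functions $T^{-1}\partial T/\partial\theta_e$. It contains $p+p'$ whenever it contains $p$ and $p'$ with $\ip{p}{p'}=1$. This set includes the nonzero $p_e$ and lies in their span, so it is found by a computation in an algebra of dimension at most $2^r$.

\head{Example 1:} Consider a rate-1 code $g=a/q$ in lowest terms, with $a(0)=q(0)=1$ and $\deg a\le\deg q=n$, where $n\ge1$. Then $D=1$. Write $v=B$ and $f=C$. Evaluating $g=1+f\,xA(1+xA)^{-1}v$ at $x=\infty$ shows that $f(v)=1$ if and only if $\deg a<n$. Equation (\ref{T}) becomes
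\[
T=1+\theta_1X_v+\theta_2Z_f-\theta_1\theta_2X_vZ_f.
\]
If $f(v)=1$, then $(v,f)\in S_0$ by the second property. If $f(v)=0$, then at $\theta_1=0$ we have $T^{-1}\partial T/\partial\theta_1=X_v-2\theta_2X_vZ_f+\cdots$. In both cases $S_0=\{(v,0),(0,f),(v,f)\}$.
\medskip

The next lemma says that $T$ and the operators $1+\lambda P_p$, $p\in S_0$, can be built from each other.

\head{Lemma 3:} (a) For small $\theta$ and a fixed ordering of $S_0$,
\begin{equation}\label{fact}
T(\theta)=\mu(\theta)\prod_{p\in S_0}\bigl(1+\lambda_p(\theta)P_p\bigr),
\end{equation}
where $\mu$ and the $\lambda_p$ are convergent power series with integer coefficients. They can be computed up to any degree in time polynomial in that degree.

(b) There is a finite set $\Theta\supseteq\{0,\pm1,\ii\}$ of algebraic numbers, depending only on $r$, such that for each $p\in S_0$ the operator $1+\ii\tilde P_p$ is a scalar multiple of a product of $O(1)$ operators $T(\theta)$ with $\theta\in\Theta^r$.
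\see{C}

The \textit{commutation graph} of a set of labels joins $p$ and $p'$ when $\ip{p}{p'}=1$. We define $\Lambda(\cC)$ as the commutation graph of
\[
S=\{\bar A^tp:\ p\in S_0,\ 0\le t\le4n^2\},
\]
and we write $S_\infty$ for the set of all shifts of elements of $S_0$.

\head{Lemma 4:} If $\cC$ is indecomposable, then $S$ spans $W$, and the commutation graphs of $S$ and $S_\infty$ are connected.
\see{D}

\section{Polynomial Time Decoding of Fermionic Codes}

We call an indecomposable code \textit{fermionic} if $\Lambda(\cC)$ is the line graph of a simple graph. This can be tested in polynomial time, and the underlying graph can be recovered \cite{lehot}.

Let $E_N$ be the space of even subsets of $\{1,\ldots,N\}$, with the form $|J\cap J'|\bmod2$. Let $\bar E_N$ be its quotient by the radical, which is spanned by the full set for even $N$ and is zero for odd $N$. We call the images of two-element sets \textit{pairs}. The commutation graph of a set of pairs is a line graph. Conversely, suppose that a family of labels spans $W$ and that its commutation graph is the line graph of a connected graph on $N$ vertices. The binary space with this family as a basis, equipped with the form given by the adjacency matrix, maps isometrically onto both $W$ and $E_N$. Dividing by radicals gives
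\begin{equation}\label{pairs}
W\cong\bar E_N,\qquad N\in\{2n+1,2n+2\},
\end{equation}
and the given labels become pairs.

\head{Example 2:} Let $g=(1+x^j)/(1+x^l)$, where $0<j<l$, $l\ge3$ and $\gcd(j,l)=1$. In the notation of Example 1, $n=l-1$ and $A^l=1$. Put $v_t=A^{-t}v$ and $f_t=fA^t$. Expanding $g$ shows that $f_{t'}(v_t)=1$ exactly when $t'-t\equiv0$ or $j\pmod l$. The labels $(v_t,0)$ and $(0,f_t)$ therefore form a cycle of length $2l$, which is a line graph. By (\ref{pairs}) they are pairs. So is $(v_t,f_t)$, being the sum of two pairs with one common point. Hence the code is fermionic, although its trellis has $2^{l-1}$ states.
\medskip

For such codes the sum over the trellis reduces to Pfaffians of polynomial size.

\head{Theorem 1 - Exact decoding of fermionic codes:} There is an exact MAP decoder for all fermionic codes whose running time is polynomial in the size of $G$, the frame length and the bit length of the weights.
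\see{E}

\section{Universality of the Remaining Codes}

In this section, we show that no other indecomposable code has a comparable shortcut, unless all linear trellises do.

\subsection{Reversing the shift register}

A \textit{transvection} of a binary vector space is a map $s\mapsto s+f(s)v$ with $v$ and $f$ nonzero and $f(v)=0$. We call $v$ its center. Conjugation by $1+\ii\tilde P_p$ permutes the Pauli operators up to phases, and it acts on their labels as the transvection
\[
\tau_p(w)=w+\ip{w}{p}p.
\]
We use two published results.

\head{Fact 1 (McLaughlin \cite{mcl}):} For $d\ge8$, an irreducible subgroup of $GL_d(2)$ generated by transvections is $SL_d(2)$, $Sp_d(2)$, the orthogonal group $O_d^\pm(2)$ of a nondegenerate quadratic form $Q$, or the symmetric group on $N\in\{d+1,d+2\}$ points acting on $\bar E_N$.

In each of these groups the transvections form one conjugacy class. Their centers are all nonzero vectors in the first two cases, the vectors with $Q=1$ in the third, and the pairs in the fourth.

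\head{Fact 2 (Eberhard \cite[Theorem 1.2]{eberhard}):} Let $d\ge6$. If a generating set of $SL_d(2)$, $Sp_d(2)$ or $O_d^\pm(2)$ contains a transvection, then every element of the group is a product of $d^{O(1)}$ generators and inverses of generators.
\medskip

Inverses are not available in a trellis, since every section moves the state forward. The following lemma removes this obstacle.

\head{Lemma 5:} Let $U$ be a binary space of dimension $d$, let $\rho\in GL(U)$, and let $\cT$ be a set of at most $2^r$ transvections. Let $\Gamma$ be generated by all $\rho^t\tau\rho^{-t}$ with $\tau\in\cT$. Assume that $U=\bigoplus_iU_i$, that each of these generators acts on one summand and fixes the others pointwise, and that the group $\Gamma_i$ induced on each $U_i$ is nontrivial and irreducible. Call a product of the letters $\rho$ and $\rho\tau$, $\tau\in\cT$, a \textit{positive word}.

(a) If two vectors, two functionals or two transvections lie in the same orbit of the group generated by $\Gamma$ and $\rho$, then a positive word of length $\poly(d)$ takes the first to the second.

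(b) The map $\rho^{-1}$ is a positive word of length $\poly(d)$.

These words can be found in time $2^{O(d)}$.
\see{F}

\subsection{Simulation of an arbitrary trellis}

A row of a generator matrix is active from its first nonzero entry to its last, inclusive. We say that a block code has \textit{width} at most $m$ if it has a generator matrix of full rank with at most $m$ rows active at each position. This holds for every code of dimension at most $m$. It also holds for every linear code having a trellis with one symbol per section and at most $2^{m-1}$ states at each depth \cite{mceliece}.

\head{Theorem 2 - Universality of non-fermionic codes:} Let $\cC$ be an indecomposable code in normal form, with effective memory $n\ge4$, that is not fermionic. Let $\cB$ be any binary linear code of length $M$ and width at most $n-1$. Then there are a frame length $K\le M\poly(n)$, a constant $\kappa\ne0$, and a substitution of an element of $\Theta\cup\{\pm\lambda_1,\ldots,\pm\lambda_M\}$ for each parameter in (\ref{Phi}), such that
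\begin{equation}\label{univ}
\Phi_{\cC_K}=\kappa\sum_{c\in\cB}\prod_{j=1}^M\bigl(1+(-1)^{c_j}\lambda_j\bigr)
\end{equation}
identically in $\lambda_1,\ldots,\lambda_M$. These data can be computed in time $2^{O(n)}\poly(M)$. Once they are known, exact MAP decoding of $\cB$ reduces in polynomial time to exact MAP decoding of $\cC_K$.
\see{G}

\subsection{The exponent of a code}

For an arbitrary code $\cC$, let $\nu(\cC)$ be the largest effective memory of a non-fermionic convolutional summand in Lemma 2, and let $\nu(\cC)=0$ if there is none. This number is computable in polynomial time.

A lower bound on running time must refer to infinitely many codes. We call a family of codes \textit{dense} if there is a constant $\beta$ such that, for every large $m$, a member with $m\le\nu\le\beta m$ can be constructed in time $\poly(m)$. Nothing else is assumed about its members. SETH states that there is no $\delta>0$ such that, for every fixed clause size, satisfiability of CNF formulas in $m$ variables can be decided in time $2^{(1-\delta)m}$ times a polynomial.

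\head{Theorem 3 - The exponent of exact MAP decoding:} Every binary convolutional code with $r$ symbols per section has an exact MAP decoder with running time $2^{\nu}$ times a polynomial in the input size. Under SETH, for every dense family and every $\epsilon>0$, no exact MAP decoder for that family runs in time $2^{(1-\epsilon)\nu}$ times a polynomial in the input size.
\see{H}

\section{Decoding of Rate-1 Convolutional Codes}

We now return to the codes of \cite{part1}, with soft inputs on both the information and the coded symbols. Let $g=a/q$, where $a$ and $q$ are coprime and $a(0)=q(0)=1$, and put $n=\max(\deg a,\deg q)\ge1$. The impulse response begins with 1. By Lemma 2, the code $(q,a)$ is therefore indecomposable if and only if $g$ is not a function of $x^d$ for any $d\ge2$. Its effective memory is $n$.

\subsection{Exact MAP decoding}

Example 2 turns out to describe all fermionic codes of this type beyond memory 2.

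\head{Theorem 4 - Classification of rate-1 codes:} An indecomposable rate-1 code with $n\ge3$ is fermionic if and only if
\[
g(x)=\frac{1+x^j}{1+x^l}
\]
for coprime positive integers $j$ and $l$. In all other cases $\nu=n$.
\see{I}

Thus the only such feed-forward code is $1+x+\cdots+x^n$, and the only such feedback code is its inverse. Among the codes simulated in \cite{part1}, $[5]_8$ is decomposable, $[7]_8$ and $[17]_8$ are fermionic, and $[15]_8$ and $[15/13]_8$ are not fermionic.

\subsection{ML and approximate MAP decoding}

The reduction in Theorem 2 uses interpolation, and so it needs exact outputs. When $\deg a=\deg q$, which is the class called general convolutional codes in \cite{part1}, shortening and puncturing are enough.

\head{Theorem 5 - Optimality of the Viterbi algorithm for equal degrees:} Let $\cC=(q,a)$ be indecomposable, with $a(0)=q(0)=1$ and $\deg a=\deg q=n\ge8$.

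(a) Every binary linear code of length $M$ and width at most $n-2$ is a minor of $\cC_K$ for some $K\le M\poly(n)$. The shortening and puncturing pattern can be found in time $2^{O(n)}\poly(M)$.

(b) Under SETH, for every dense family of such codes and every $\epsilon>0$, no algorithm running in time $2^{(1-\epsilon)n}$ times a polynomial in the input size performs ML decoding, or computes all APPs to within $1/4$.
\see{J}

\section{Conclusions}

We have shown that an indecomposable binary convolutional code with effective memory $n\ge4$ either has an exact MAP decoder of polynomial complexity or simulates every linear trellis with $2^{n-2}$ states. A line graph test decides which case occurs. Under SETH, no representation of the decoder, by dual encoders or otherwise, lowers the BCJR exponent on a dense family of codes of the second kind.

The lower bounds concern worst-case soft inputs. They do not exclude savings by polynomial factors, or decoders that are fast on typical channel outputs. For ML decoding we have treated only the codes of Theorem 5. We expect the general ML classification to be different, since cycle codes of graphs can be ML decoded by matching whether or not the graph is planar. Non-binary codes and intersymbol interference channels are also not covered here.

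\section{Appendix}

\subsection{Proof of Lemma 1}

An APP is a ratio of two values of $\Phi_{\cB}$. Conversely, changing the weights at one position from $w_j$ to $w'_j$ multiplies $\Phi_{\cB}$ by $\sum_b\Pr(c_j=b)\,w'_j(b)/w_j(b)$. We start from unit weights, where $\Phi_{\cB}=|\cB|$. Then $M$ calls to the decoder give $\Phi_{\cB}$ at any rational weights in $[0.9,1.1]$.

For weights in $\mathbb{Q}(\alpha)$, write $w_j(b)=\pi_{j,b}(\alpha)$ with rational polynomials $\pi_{j,b}$ of bounded degree. Substituting the weights $1+\varepsilon(\pi_{j,b}(y)-1)$ gives a polynomial in $\varepsilon$ and $y$ of degree $O(M)$. We evaluate it on a grid in which $y$ takes $O(M)$ consecutive integer values and $\varepsilon$ is small enough to keep all weights in $[0.9,1.1]$. This needs polynomially many bits. Interpolation then gives the value at $(\varepsilon,y)=(1,\alpha)$. This proves Lemma 1.

\subsection{Proof of Lemma 2}

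(a) Take $G$ minimal and basic \cite{forney}, with row degrees summing to $\delta$. Both $G_0=G(0)$ and the matrix $G_\infty$ of leading row coefficients have rank $k$. Let $R_0$ and $R_\infty$ be their rank functions on sets of columns. All exponents of the minor on a $k$-set $I$ lie between $k-R_0(I)$ and $\delta-k+R_\infty(I)$.

Suppose that no $I$ is a basis for both matrices. By the matroid intersection theorem \cite{edmonds}, some set $Y$ of columns satisfies $R_\infty(Y)+R_0(Y^c)<k$. Delay the coordinates in $Y$ by one step, which multiplies the minor on $I$ by $x^{|I\cap Y|}$. Since
\[
R_0(I)\le R_0(Y^c)+|I\cap Y|,\qquad R_\infty(I)\le R_\infty(Y)+k-|I\cap Y|,
\]
all exponents of all minors now lie between $k-R_0(Y^c)$ and $\delta+R_\infty(Y)$. A minimal basic matrix of the delayed code has the same minors up to a common power of $x$, so its degree is less than $\delta$.

After at most $\delta$ repetitions there is a common basis $I$. Its minor has constant term 1 and the full degree of the current code, so this degree equals $n$. Take the shift register realization of $G$, which is controllable and observable \cite{forney}. As $I$ is a basis for $G_0$, the code symbols on $I$ can serve as the input $u$. If the next state is zero, the current code symbols are the oldest message bits of the rows multiplied by $G_\infty$. If also $u=0$, these bits vanish, because $I$ is a basis for $G_\infty$. The present state is then zero. Hence $A$ is invertible, and the system can be written as (\ref{sys}).

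(b) The codewords are the finite sequences with $y=H(x)u$, where $H(x)=\sum_hH_hx^h$. If no edge crosses a partition, this equation holds on each side separately, so the code splits. If the edge from $(i,t)$ to $(j,t+h)$ crosses, controllability gives a codeword whose input up to time $t+h$ is a single 1 at $(i,t)$. Its restriction to the side containing $(j,t+h)$ has a nonzero output before any nonzero input, so it is not a codeword.

The time shift permutes the components, with at most $r$ orbits. A component fixed by no nonzero shift has at most one position of each coordinate. A component with least period $m$ contains, of each coordinate, either nothing or one residue class of times modulo $m$. It carries an indecomposable convolutional code, given by the corresponding entries of $H(x)$.

To compute the components, consider a nonzero entry of $H(x)$. Let $h$ be its lowest exponent and $d$ the gcd of the differences of its exponents. Both can be read from the entry in lowest terms. Keeping only the edges with delays $h$ and $h+d$ does not change the components. This leaves a graph on $r$ vertices with $O(1)$ edges labeled by delays. A spanning forest and the gcds of the total delays around cycles give the components and their periods. This proves Lemma 2.

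\subsection{Proof of Lemma 3}

Let $W_0$ be the span of the $p_e$, and let $\mathfrak A$ be the algebra spanned by the $P_p$ with $p\in W_0$. This algebra and its element $T(\theta)$ are determined by $D$, the linear relations among the $p_e$, and the products $\ip{p_e}{p_{e'}}$. There are finitely many possibilities for each $r$, so we may treat each separately.

(a) The span $\mathfrak g$ of 1 and the $P_p$, $p\in S_0$, is a Lie algebra. The path $\varepsilon\mapsto T(\varepsilon\theta)$ starts at 1 and has its logarithmic derivative in $\mathfrak g$. For small $\theta$, the operator $T(\theta)$ therefore lies near the identity in the Lie group of $\mathfrak g$, and so it is an ordered product of exponentials of multiples of the basis elements. Since $P_p^2=\pm1$, this product has the form (\ref{fact}).

Consider the map that sends $(\mu,(\lambda_p))$ to the coefficients of 1 and of the $P_p$, $p\in S_0$, on the right side of (\ref{fact}). It is polynomial with integer coefficients, it fixes $(1,0)$, and its Jacobian there is the identity. Its local inverse is thus a convergent power series with integer coefficients, and the same follows for $\mu(\theta)$ and $\lambda_p(\theta)$. By convergence, the coefficients of degree $m$ have $O(m)$ bits. They can be solved for one degree at a time.

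(b) Let $Y$ be the set of invertible elements of the form $\mu T(\theta)$ with complex $\mu$ and $\theta$. It is an irreducible constructible subset of the algebraic group $\mathfrak A^\times$, and it contains 1. The Zariski closures of the product sets $Y^j$ are irreducible and increasing, so they stabilize at a closed submonoid $\mathcal G$. A closed submonoid of an algebraic group is a subgroup. For some $j$, the set $Y^j$ is constructible and dense in $\mathcal G$, and therefore $Y^{2j}=\mathcal G$ \cite[Section 1.3]{borel}.

The Lie algebra of $\mathcal G$ contains every value of $T^{-1}\partial T/\partial\theta_e$. For a character $\chi$ of $W_0$, the automorphism $P_p\mapsto\chi(p)P_p$ of $\mathfrak A$ acts on (\ref{T}) by replacing each $\theta_e$ with $\chi(p_e)\theta_e$. It therefore preserves $\mathcal G$ and its Lie algebra. Averaging these automorphisms with coefficients $\chi(p)$ isolates the component along $P_p$. So the Lie algebra contains each $P_p$ occurring in a logarithmic derivative and, by taking brackets, each $P_p$ with $p\in S_0$. Hence
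\[
(1+\ii\tilde P_p)/\sqrt2=\exp(\ii\pi\tilde P_p/4)\in Y^{2j}.
\]
This membership is a solvable system of polynomial equations with algebraic coefficients, so it has an algebraic solution. We collect one solution for each case in $\Theta$. This proves Lemma 3.

\subsection{Proof of Lemma 4}

We begin with two observations that will be used again.

\textit{Observation 1:} If a set of nonzero labels spans $W$, then $W$ is the orthogonal direct sum of the spans of the components of its commutation graph. The transvections of each component act irreducibly on its span, and its vertices lie in one orbit.

Indeed, mutually orthogonal subspaces spanning $W$ are nondegenerate and independent. For adjacent vertices we have $\tau_p\tau_{p'}p=p'$. A nonzero invariant subspace of the span of a component contains some $w$ with $\ip{w}{p}=1$ for a vertex $p$. It then contains $p=w+\tau_pw$, and hence the whole component.

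\textit{Observation 2:} In $GL_d(2)$, the group generated by all conjugates $\rho^t\cT\rho^{-t}$ of a set $\cT$ is generated by those with $0\le t\le d^2$.

Indeed, add the conjugates for $t=0,1,2,\ldots$ in turn. As soon as one step does not enlarge the group, the group is normalized by $\rho$. Every other step at least doubles its order, which is less than $2^{d^2}$.

Suppose now that the graph of $S_\infty$ is disconnected. Then $W=W_1\oplus W_2$ with nonzero orthogonal summands, and $S_\infty\subseteq W_1\cup W_2$. Each $W_i$ is spanned by the shifts of the $p_e$ that it contains, and these have the form $(v,0)$ or $(0,f)$. Hence $V=V_1\oplus V_2$ with $W_i=V_i\oplus V_i^*$. The space of forward metrics is then a tensor product, and labels in $W_i$ act on its $i$th factor.

Put $T_t=\hat A^{-t}T(\theta^{(t)})\hat A^t$. Let $L$ be the product of the $T_t$ over a finite time interval, with later times on the left. By (\ref{fact}), $L$ is a tensor product of two operators when the parameters are small. Its entries, arranged according to the two factors, therefore form a matrix of rank one over the polynomial ring. By unique factorization, $L=L_1\otimes L_2$ with polynomial $L_i$, and we may take $L_i(0)=1$. Every variable has degree at most one in $L$, so none occurs in both factors. Divide the positions into those whose variable occurs in $L_1$ and the rest.

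The linear coefficient of the variable at $(e,t)$ is the Pauli operator with label $\bar A^{-t}p_e$. A position with a nonzero label in $W_1$ is thus in the first class, and one with a nonzero label in $W_2$ is in the second. Both kinds exist. By Lemma 2 the response graph is connected, so for a long enough interval some edge joins the two classes. Let $X_v$ and $Z_f$ be the linear coefficients at its input and output ends. The factorization says that the coefficient of the product of their variables is $X_vZ_f$. However, this coefficient is $-X_vZ_f$. For equal times this follows from (\ref{T}). For a later output the coefficient is $Z_fX_v$, and $f(v)$ is the entry of the impulse response, which is 1. This contradiction shows that the graph of $S_\infty$ is connected.

By the two observations, the transvections of $S$ generate the same irreducible group as those of $S_\infty$. The span of any component of $S$ is invariant, so it equals $W$. No nonzero label is orthogonal to $W$, so there is only one component. This proves Lemma 4.

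\subsection{Proof of Theorem 1}

By Lemmas 1 and 2, it is enough to evaluate (\ref{Phi}) at rational parameters. By Lemma 4 and (\ref{pairs}), the labels in $S$ are pairs. The group generated by their transvections permutes the pairs. By the observations in Appendix D, all of $S_\infty$ lies in one orbit of this group, so it consists of pairs.

Choose a basis $f_1,\ldots,f_n$ of $V^*$ among the rows of $C,CA,\ldots,CA^{n-1}$. Then $\ket0\bra0=2^{-n}\prod_j(1+Z_{f_j})$. Replace every parameter $\theta$ by $\varepsilon\theta$, which makes $\Phi_{\cC_K}$ a polynomial of degree at most $rK$ in $\varepsilon$. Since $\bra0\hat A=\bra0$, equation (\ref{Phi}) reads $\Phi_{\cC_K}=\bra0T_{K-1}\cdots T_0\ket0$. By (\ref{fact}), we obtain an identity of power series
\begin{equation}\label{trace}
\Phi_{\cC_K}=\mu^*(\varepsilon)\,2^{-n}\,\mathrm{tr}\prod_{j=1}^{m}\bigl(1+\lambda^*_j(\varepsilon)P_{w_j}\bigr),
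\end{equation}
where $m=O(K+n)$ and each $w_j$ is a pair.

Consider the complex Clifford algebra with anticommuting generators $\gamma_1,\ldots,\gamma_N$ of square 1. Its even part is the Clifford algebra on the $N-1$ generators $\ii\gamma_a\gamma_N$, $a<N$. The operators $\tilde P_{\{a,N\}}$ also anticommute and have square 1. So there is a representation $\pi$ of the even part with $\pi(\ii\gamma_a\gamma_N)=\tilde P_{\{a,N\}}$. It sends the monomial indexed by an even set $J$ to a power of $\ii$ times the Pauli operator with label $J$. This power can be computed in polynomial time. In particular,
\[
1+\lambda P_{\{a,b\}}=\pi\bigl(\gamma_a(\gamma_a+c\lambda\gamma_b)\bigr)
\]
for a known power $c$ of $\ii$. The product in (\ref{trace}) is thus $\pi(\xi)$, where $\xi$ is a product of $2m$ linear forms in the generators.

Only the empty set and, for even $N$, the full set have label zero. Writing $[\xi]$ for the scalar part of $\xi$, we get
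\[
2^{-n}\,\mathrm{tr}\,\pi(\xi)=[\xi]+c'[\gamma_1\cdots\gamma_N\xi]
\]
with a known constant $c'$, which is zero for odd $N$. By Wick's formula, the scalar part of a product of an even number of linear forms $\ell_1,\ell_2,\ldots$ is the Pfaffian of the skew-symmetric matrix with entries $\ell_i\cdot\ell_j$ for $i<j$.

We truncate all series at degree $rK$, using Lemma 3(a), and compute these Pfaffians by evaluation and interpolation in $\varepsilon$. We then reduce (\ref{trace}) modulo $\varepsilon^{rK+1}$ and put $\varepsilon=1$. Each step takes polynomial time. This proves Theorem 1.

\subsection{Proof of Lemma 5}

Let $\hat\Gamma$ be the group generated by $\Gamma$ and $\rho$. Let $\cT'$ consist of the conjugates $\rho^t\tau\rho^{-t}$ with $\tau\in\cT$ and $0\le t\le d^2$. By Observation 2, $\cT'$ generates $\Gamma=\prod_i\Gamma_i$.

(1) \textit{For a fixed $L=\poly(d)$, any element of $\Gamma$ can be written in time $2^{O(d)}$ as a product of at most $L$ elements of $\cT'$.}

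We treat each $\Gamma_i$ separately, using exhaustive search if $\dim U_i<8$. Otherwise Fact 1 applies. We list the conjugacy class of transvections and read from it the type of the group, together with its form or its permutation basis.

First we write the element as a product of polynomially many transvections of $\Gamma_i$. For the special linear group this is Gaussian elimination, and for the symmetric group it is sorting. In the other two cases, choose a basis of a nondegenerate plane. Breadth-first search on pairs of vectors finds a shortest product of transvections that returns the images of these two vectors to their places. Its length is polynomial by Fact 2. The remaining element lies in the symplectic or orthogonal group of the orthogonal complement. We repeat until dimension 6 is reached, where the group has bounded order and is generated by its transvections.

Next, each transvection is conjugate to an element of $\cT'$ by a product of polynomially many elements of $\cT'$. This follows from Fact 2 or, in the symmetric case, from the fact that there are only $\binom N2$ transvections. Breadth-first search on the conjugacy class finds such a product.

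(2) \textit{There is an $m\le\poly(d)$ with $\rho^m\in\Gamma$.}

The $U_i$ are pairwise nonisomorphic irreducible $\Gamma$-modules, so $\rho$ permutes them. There are at most $|\cT|$ orbits, so some power $\rho^h$ with $1\le h\le d^{|\cT|}$ preserves every $U_i$ and normalizes every $\Gamma_i$. Each group in Fact 1 is its own normalizer. In the symplectic and orthogonal cases, a normalizing element permutes the transvections and so preserves the forms. In the symmetric case it induces an inner automorphism, and an element commuting with all transvections fixes all centers. We can therefore take $m=h\,|GL_7(2)|$, where the last factor accounts for the summands of dimension less than 8.

By (1) and (2), every element of $\hat\Gamma$ is a product of at most $\Delta=\poly(d)$ letters and inverses of letters.

(3) \textit{Proof of (a).} We use an expansion argument of the kind in \cite{babai}. Let $O$ be the orbit, so $|O|\le4^d$, and let $Y\subseteq O$ with $|Y|\le|O|/2$. The average of $|\eta Y\cap Y|$ over $\eta\in\hat\Gamma$ is $|Y|^2/|O|$, so $|\eta Y\setminus Y|\ge|Y|/2$ for some $\eta$. The function $\eta\mapsto|\eta Y\setminus Y|$ is subadditive and takes the same value at $\eta$ and $\eta^{-1}$. Hence some letter $\sigma$ satisfies
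\[
|\sigma Y\setminus Y|=|\sigma^{-1}Y\setminus Y|\ge|Y|/(2\Delta).
\]
Consider the points reachable from the first object by positive words of bounded length, and the points from which the second object is so reachable. Each set grows by a factor of at least $1+1/(2\Delta)$ per step until it exceeds half of $O$. The two sets meet after $O(d\Delta)$ steps, and breadth-first search finds the word.

(4) \textit{Proof of (b).} Let $\sigma_1,\ldots,\sigma_J$ be a list of $\cT'$ repeated $L$ times. By (1), every element of $\Gamma$ has the form $\sigma_J^{x_J}\cdots\sigma_1^{x_1}$ with computable $x_j\in\{0,1\}$. Using (a), choose positive words $\omega_1,\ldots,\omega_J$ successively so that
\[
\eta_j=\omega_j\rho\,\omega_{j-1}\rho\cdots\rho\,\omega_1
\quad\text{satisfies}\quad
\tau_j:=\eta_j\sigma_j\eta_j^{-1}\in\cT.
\]
Every letter is congruent to $\rho$ modulo $\Gamma$. By (2), we can choose $1\le h\le m$ with $\eta=\rho^{h+1}\eta_J\in\Gamma$. Since $\tau_j\eta_j=\eta_j\sigma_j$, induction on $j$ gives
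\[
\rho^h\,(\rho\tau_J^{x_J})\,\omega_J\cdots(\rho\tau_1^{x_1})\,\omega_1=\eta\,\sigma_J^{x_J}\cdots\sigma_1^{x_1}
\]
for all $x_1,\ldots,x_J$. The element $\eta$ does not depend on these exponents, so we can choose them to make the right side the identity. Deleting the leftmost $\rho$ leaves a positive word equal to $\rho^{-1}$. This proves Lemma 5.

\subsection{Proof of Theorem 2}

Call an operator \textit{available} if it is a known nonzero constant times a product of $\poly(n)$ sections $\hat AT(\theta)$, with parameters of the permitted kind.

(1) \textit{The operator $\hat A^{-1}$ is available.} Apply Lemma 5 to $U=W$, $\rho=\bar A$ and the transvections of the nonzero labels $p_e$. Its hypothesis holds by Observation 1. The letters $\bar A$ and $\bar A\tau_{p_e}$ are induced by the single sections $\hat A$ and $\hat A(1+\ii P_{p_e})$. Let $R$ be the product of sections corresponding to the word for $\bar A^{-1}$. Conjugation by $\hat AR$ fixes every label, so it multiplies the $P_p$ by a character of $W$. Conjugation by some Pauli operator does the same. Hence $\hat AR$ is a scalar multiple of that Pauli operator, and $(\hat AR)^2$ is a nonzero scalar. It follows that $\hat A^{-1}$ is proportional to $R\hat AR$. The constant is found in time $2^{O(n)}$ by applying the product to $\ket0$.

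Consequently each $T(\theta)$ is available. By Lemma 3(b), so is $1+\ii\tilde P_p$ for every $p\in S_0$, and so is its inverse, which is proportional to its cube.

(2) \textit{The available gates.} Let $\Gamma$ be generated by the transvections of $S_\infty$. It is irreducible by Lemma 4 and Observation 1, and it preserves the symplectic form on $W$, which has dimension $2n\ge8$. If it were a symmetric group as in Fact 1, the elements of $S$ would be pairs and $\Lambda(\cC)$ would be a line graph. So $\Gamma$ is the symplectic group or an orthogonal group $O(Q)$. The set $\Omega$ of centers of its transvections is one orbit, equal to $W\setminus\{0\}$ or to $\{w:Q(w)=1\}$.

Fix an output with a nonzero label $p=(0,f)$, so that $p\in\Omega$. For $w\in\Omega$, Lemma 5(a), applied with the transvections of $S_0$, gives a positive word taking $p$ to $w$. By (1), both an operator inducing this word and its inverse are available. Conjugating $T=1\pm\lambda Z_f$ by this operator, with the appropriate sign, shows that $1+\lambda\tilde P_w$ is available for every $w\in\Omega$.

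(3) \textit{Restriction to a hyperplane.} Let $V'=\ker f$, and consider the subspace spanned by the $\ket s$ with $s\in V'$. It contains $\ket0$. Let $w$ be either $(v,0)$ with $v\in V'$, or $(0,f')$ with any $f'$. Then $\ip wp=0$, so in the orthogonal case $Q(w+p)=Q(w)+1$. In both cases at least one of $w$ and $w+p$ lies in $\Omega$. The operators $P_w$ and $P_{w+p}$ have square 1, preserve the subspace and agree on it. On this subspace we therefore have all gates $1+\lambda X_v$, $v\in V'$, and $1+\lambda Z_{f'}$.

(4) \textit{Simulation of $\cB$.} Choose coordinates on $V'$ and regard them as $n-1$ binary registers. The rows of the generator matrix of $\cB$ are active on intervals. We can thus assign a register to each row so that rows active at a common position get different registers. Write $X$ and $Z$ for the operators on one register, and scan the positions $j=1,\ldots,M$ as follows.
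\begin{itemize}
\item For each row starting at $j$, apply $1+X$ to its register. This introduces the two values of its information bit.
\item Apply $1+\lambda_jZ_{f'}$, where $f'$ is the sum of the registers of the rows with a 1 in column $j$. This contributes the factor $1+(-1)^{c_j}\lambda_j$.
\item For each row ending at $j$, apply $(1+Z)(1+X)$. This sends both values of its register to $2\ket0$.
\end{itemize}
The matrix element of the product between $\bra0$ and $\ket0$ is a power of 2 times the sum in (\ref{univ}). There are $O(M)$ gates, each using $\poly(n)$ sections and each found in time $2^{O(n)}$. The constant $\kappa$ lies in the fixed field $\mathbb Q(\Theta)$ and has polynomial bit length. The last assertion now follows from Lemma 1. This proves Theorem 2.

\subsection{Proof of Theorem 3}

For the upper bound, we decode the summands of Lemma 2 separately. We use exhaustive search for the block codes, Theorem 1 for the fermionic summands, and the BCJR algorithm on the normal form for the others.

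For the lower bound, we use a parity encoding of clauses, as in \cite{sv}. For a clause with $h$ literals, form the $2^h-1$ sums modulo 2 of nonempty sets of its literals. If the clause is false, all these sums are 0. If it is true, exactly $2^{h-1}$ of them are 1. Call the number of sums equal to 1, over all clauses, the score of an assignment. An assignment is satisfying if and only if its score reaches the upper bound $b=\sum2^{h-1}$.

Suppose that a dense family has a decoder with exponent $(1-\epsilon)\nu$. Let the precomputation in Theorem 2 take time $2^{cn}\poly(M)$, with $c\ge1$. Given a formula with $m$ variables and bounded clause size, where $m$ is large, construct a member of the family with
\[
m/(3c\beta)\le\nu\le m/(2c).
\]
Call $\nu-2$ of the variables inner and the others outer. Once the outer variables are fixed, the parity sums are affine functions of the inner variables. Their linear parts define a code $\cB$ of dimension at most $\nu-2$ and of length polynomial in $m$. This code does not depend on the values of the outer variables. We therefore apply Theorem 2 only once, to $\cB$ and a non-fermionic summand of effective memory $\nu$. The terminated versions of this summand are minors of terminated versions of the chosen code, with polynomially longer frames.

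For each outer assignment, give weight $2^\nu$ to the symbol value that makes a parity sum equal to 1, and weight 1 to the other value. As $|\cB|<2^\nu$, the outer assignment extends to a satisfying assignment if and only if $\Phi_{\cB}\ge2^{\nu b}$. By (\ref{univ}) and Lemma 1, this is decided with polynomially many decoder calls of polynomial size. Up to a polynomial factor, the total time is
\[
2^{m/2}+2^{m-\nu}\,2^{(1-\epsilon)\nu}\le2^{m/2}+2^{(1-\epsilon/(3c\beta))m}.
\]
The saving in the exponent is independent of the clause size, which contradicts SETH. This proves Theorem 3.

\subsection{Proof of Theorem 4}

The statement is symmetric in $a$ and $q$, so we assume $\deg q=n$ and use the notation of Example 1. Sufficiency was shown in Example 2. Suppose that the code is fermionic. As in Appendix E, all labels in $S_\infty$ are pairs in $\bar E_N$, where $N\ge2n+1\ge7$. Distinct orthogonal pairs are disjoint.

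If $f(v)=0$, the three labels in $S_0$ are disjoint pairs with sum zero. This forces $N=6$, which is impossible. Hence $f(v)=1$, and $H_t=f(A^tv)$ holds for all $t\ge0$. Let $l$ be the period of $v$ under $A$. The labels $(A^tv,0)$, $0\le t<l$, are disjoint pairs, and the pair $(0,f)$ meets at most two of them. So the impulse response has period $l$ and at most two ones in each period, one of them at $t=0$. Thus $g=1/(1+x^l)$, or $g=(1+x^j)/(1+x^l)$ with $0<j<l$. Indecomposability and $n\ge3$ exclude the first form and force $\gcd(j,l)=1$ in the second. This proves Theorem 4.

\subsection{Proof of Theorem 5}

(a) By Example 1, $f(v)=0$, so $\tau(s)=s+f(s)v$ is a transvection of $V$. A section is described by $s'=A(s+uv)$ and $y=f(s)+u$. Shortening $u$ and puncturing $y$ gives $s'=As$. Shortening $y$ and puncturing $u$ gives $s'=A\tau s$.

Let $\Gamma$ be generated by the conjugates $s\mapsto s+f_t(s)v_t$, where $v_t=A^{-t}v$ and $f_t=fA^t$. By observability, a nonzero invariant subspace contains some $v_t$. If $h\ge1$ and $H_h=1$, then $f_{t+h}(v_t)=1$, so the subspace also contains $v_{t+h}$. These $h$ have gcd 1, and $t$ matters only modulo the order of $A$. The subspace therefore contains all $v_t$, and it equals $V$ by controllability. Thus $\Gamma$ is irreducible. By Lemma 5(b), a pattern on $\poly(n)$ sections applies $A^{-1}$ to the state.

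Following one section by this pattern gives three operations. Puncturing both symbols \textit{frees} $v$, that is, it adds an arbitrary multiple of $v$ to the state. Shortening both symbols \textit{constrains} $f(s)$ to be zero. Shortening $u$ and keeping $y$ \textit{reads} $f(s)$ as a symbol of the minor. By Lemma 5, we can conjugate these operations at a cost of $\poly(n)$ sections. So we can free the center of any transvection in $\Gamma$, and constrain or read its functional.

We claim that this provides $n-2$ registers, each of which can be freed or constrained, and any sum of which can be read. We go through the cases of Fact 1.

For the special linear and symplectic groups, all nonzero vectors and functionals are allowed, and we use $n-2$ coordinates of $V$. The empty sum is read from an unused coordinate.

For an orthogonal group, choose centers $w_1,w_2$ with $\ip{w_1}{w_2}=1$, where the brackets now denote the invariant form on $V$. We keep the state in $V'=\{w_1,w_2\}^\perp$, which has dimension $n-2$. For $w\in V'$, either $w$ or $w+w_1$ is a center, and both define the same functional on $V'$. If $w$ is not a center, we free it by freeing $w+w_1$, freeing $w_1$, and constraining $\ip{s}{w_2}$.

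For a symmetric group, $V=\bar E_N$. We take the registers $x_i=s_i+s_N$, $1\le i\le N-2$. The center $\{i,N-1\}$ flips $x_i$ alone, and the center $\{i,j\}$ flips $x_i$ and $x_j$ together. Both $x_i$ and $x_i+x_j$ can be read or constrained. Reserve a register $x_l$ that holds 0. Free $x_l$, constrain $x_l+x_i$, free the joint flip of $x_l$ and $x_j$, and constrain $x_l$. The net effect is to add $x_i$ to $x_j$. With $O(n)$ such steps we can form any sum in one register, read it, and restore that register. The empty sum is read from $x_l$. There remain $N-3\ge n-2$ registers, which proves the claim.

Now assign registers to the rows of the given block code as in Appendix G. Free a register when its row starts, read the appropriate sum at each position, and free and then constrain the register when its row ends. Finally, append $n$ fully punctured sections, in which any state can reach zero. The resulting minor is the given code.

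(b) We follow Appendix H, with part (a) in place of Theorem 2. Put $\zeta=2^{2K+3}$. Give the punctured positions the weights $(1,1)$ and the shortened positions the weights $(\zeta^{M+1},1)$. At each of the $M$ kept positions, give weight $\zeta$ to the value that makes the parity sum equal to 1, and weight 1 to the other. A codeword that violates a shortening is less likely than the zero codeword. An ML codeword therefore restricts to a word of $\cB$ with the largest score, and this gives the lower bound for ML decoding.

All weights are powers of $\zeta$, and there are at most $2^{2K}$ codewords. So the codewords that are not ML have total probability at most $1/8$. If APPs are known to within $1/4$, a symbol value with estimated probability at least $1/2$ has true probability at least $1/4$, and so it occurs in some ML codeword. Multiplying its weight by $\zeta$ leaves as ML codewords exactly those former ML codewords that take this value. Repeating this at each position finds an ML codeword with $2K$ calls. This proves Theorem 5.

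\begin{thebibliography}{99}

\bibitem{elias} P. Elias, ``Coding for noisy channels,'' IRE Conv. Rec., pt. 4, 1955.

\bibitem{viterbi} A. J. Viterbi, ``Error bounds for convolutional codes and an asymptotically optimum decoding algorithm,'' IEEE Trans. Inf. Theory, vol. 13, pp. 260-269, 1967.

\bibitem{bcjr} L. Bahl, J. Cocke, F. Jelinek, and J. Raviv, ``Optimal decoding of linear codes for minimizing symbol error rate,'' IEEE Trans. Inf. Theory, vol. 20, pp. 284-287, 1974.

\bibitem{part1} Y. Li, Q. You, S. C. Liew, and B. Vucetic, ``Duality of channel encoding and decoding - Part I: Rate-1 binary convolutional codes,'' Trans. Emerging Telecommun. Technol., vol. 27, pp. 698-715, 2016; arXiv:1201.2483.

\bibitem{part2} Q. You, Y. Li, S. C. Liew, and B. Vucetic, ``Duality of channel encoding and decoding - Part II: Rate-1 non-binary convolutional codes,'' Trans. Emerging Telecommun. Technol., vol. 27, pp. 685-697, 2016.

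\bibitem{lmap} Y. Li, C. Yue, and B. Vucetic, ``Optimal linear MAP decoding of convolutional codes,'' arXiv:2504.14778, 2025.

\bibitem{bmt} E. Berlekamp, R. McEliece, and H. van Tilborg, ``On the inherent intractability of certain coding problems,'' IEEE Trans. Inf. Theory, vol. 24, pp. 384-386, 1978.

\bibitem{sv} N. Stephens-Davidowitz and V. Vaikuntanathan, ``SETH-hardness of coding problems,'' Proc. FOCS, 2019.

\bibitem{ip} R. Impagliazzo and R. Paturi, ``On the complexity of $k$-SAT,'' J. Comput. Syst. Sci., vol. 62, pp. 367-375, 2001.

\bibitem{bt} A. Backurs and C. Tzamos, ``Improving Viterbi is hard: Better runtimes imply faster clique algorithms,'' Proc. ICML, 2017.

\bibitem{fisher} M. E. Fisher, ``On the dimer solution of planar Ising models,'' J. Math. Phys., vol. 7, pp. 1776-1781, 1966.

\bibitem{istrail} S. Istrail, ``Statistical mechanics, three-dimensionality and NP-completeness I,'' Proc. STOC, 2000.

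\bibitem{valiant} L. G. Valiant, ``Quantum circuits that can be simulated classically in polynomial time,'' SIAM J. Comput., vol. 31, pp. 1229-1254, 2002.

\bibitem{cf} A. Chapman and S. T. Flammia, ``Characterization of solvable spin models via graph invariants,'' Quantum, vol. 4, art. 278, 2020.

\bibitem{aguilar} G. Aguilar, S. Cichy, J. Eisert, and L. Bittel, ``Full classification of Pauli Lie algebras,'' arXiv:2408.00081, 2024.

\bibitem{cuypers} H. Cuypers, ``Dynamical Lie algebras generated by Pauli strings and quadratic spaces over $\F$,'' arXiv:2603.08373, 2026.

\bibitem{ghz} R. Gargiulo, P. Herringer, and R. Zeier, ``From Pauli strings to quantum dynamics: A unified characterization,'' arXiv:2606.09773, 2026.

\bibitem{aael} D. Aharonov, I. Arad, E. Eban, and Z. Landau, ``Polynomial quantum algorithms for additive approximations of the Potts model and other points of the Tutte plane,'' arXiv:quant-ph/0702008, 2007.

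\bibitem{vdb} M. Van den Nest, W. D\"ur, and H. J. Briegel, ``Completeness of the classical 2D Ising model and universal quantum computation,'' Phys. Rev. Lett., vol. 100, art. 110501, 2008.

\bibitem{mcl} J. McLaughlin, ``Some subgroups of $SL_n(\F)$,'' Illinois J. Math., vol. 13, pp. 108-115, 1969.

\bibitem{eberhard} S. Eberhard, ``Diameter of classical groups generated by transvections,'' arXiv:2308.07086, 2023.

\bibitem{lehot} P. G. H. Lehot, ``An optimal algorithm to detect a line graph and output its root graph,'' J. ACM, vol. 21, pp. 569-575, 1974.

\bibitem{mceliece} R. J. McEliece, ``On the BCJR trellis for linear block codes,'' IEEE Trans. Inf. Theory, vol. 42, pp. 1072-1092, 1996.

\bibitem{forney} G. D. Forney, ``Convolutional codes I: Algebraic structure,'' IEEE Trans. Inf. Theory, vol. 16, pp. 720-738, 1970.

\bibitem{edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69-87.

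\bibitem{borel} A. Borel, Linear Algebraic Groups, 2nd ed., Springer, 1991.

\bibitem{babai} L. Babai, ``On the diameter of Eulerian orientations of graphs,'' Proc. SODA, 2006.

\end{thebibliography}

\end{document}
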